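\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mb}{m_{\mathrm b}}
\newcommand{\mr}{m_{\mathrm r}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Convex Relaxations of Coercive Binary Problems Are Generically Inexact at All but Countably Many Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unconstrained binary problem with total variation regularization has the same optimal value as its relaxation to $[0,1]$-valued functions. It is shown that, under a volume constraint, this property cannot be recovered by changing the regularizer. The objective may be any sum of a convex functional and a functional that is Lipschitz in the supremum norm, provided it is bounded from below and its binary sublevel sets are relatively compact in $L^1$. Then, for all but countably many volumes in the interior of the attainable range, the relaxation has a positive gap for an open and dense set of linear data terms in $L^p$, $1\le p<\infty$. The same holds for finitely many integral constraints with bounded densities. For convex objectives and the volume constraint, it also holds for continuous data. Every countable set of volumes can be exceptional. Finally, on the unit cube in $\R^d$, the least worst-case gap among convex functionals that dominate the total variation and exceed it by at most $M\ge1$ is shown to be of order $M^{1-d}$.
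\end{abstract}

\section{Introduction}

We compare the binary minimization problem
\begin{equation}\label{binary}
\mb(g,y):=\inf\{H(u)+\langle g,u\rangle:\ u\in\B,\ Tu=y\}
\end{equation}
with its relaxation
\begin{equation}\label{relaxed}
\mr(g,y):=\inf\{H(u)+\langle g,u\rangle:\ u\in\U,\ Tu=y\}.
\end{equation}
Here $\Omega\subset\R^d$ is a nonempty bounded open set, $\U\subset L^1(\Omega)$ consists of the functions with values in $[0,1]$, and $\B\subset\U$ of those with values in $\{0,1\}$. The data term is $\langle g,u\rangle=\int_\Omega gu\dd x$ with $g\in L^1(\Omega)$. The constraint is given by $Tu=\int_\Omega fu\dd x$, where $f\in L^\infty(\Omega;\R^k)$ is normalized by $|f|\le1$. The case $k=1$, $f\equiv1$ is the \emph{volume constraint}, for which we write $V$ instead of $y$.

The functional $H:\U\to(-\infty,\infty]$ contains the regularizer and all remaining terms. It does not depend on $g$ or $y$. Its values on $\B$ define the binary problem, and its values on $\U\setminus\B$ define the relaxation. We work with two assumptions.
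\begin{itemize}
\item[(A1)] \emph{Coercivity.} $H$ is bounded from below, and $\{u\in\B:H(u)\le C\}$ is relatively compact in $L^1(\Omega)$ for every $C\in\R$.
\item[(A2)] \emph{Convexity up to a Lipschitz term.} $H=\Phi+\Psi$, where $\Phi:\U\to(-\infty,\infty]$ is convex and $\Psi:\U\to\R$ satisfies $|\Psi(u)-\Psi(w)|\le L\|u-w\|_\infty$ for some $L\ge0$.
\end{itemize}
Let $Y$ be the interior of the convex set $T(\{H<\infty\})\subset\R^k$. For $y\in Y$ the value $\mr(g,y)$ is finite, and we define the \emph{gap}
\[
\Gamma(g,y):=\mb(g,y)-\mr(g,y)\in[0,\infty].
\]
The relaxation is \emph{exact} at $(g,y)$ if $\Gamma(g,y)=0$. If the gap is positive, then no rounding procedure can produce a feasible binary function that attains the relaxed optimal value.

The model case is $H=\beta J$, where $\beta>0$ and $J(u)=|Du|(\Omega)$ is the total variation; see \cite{AFP}. Without the constraint, almost all level sets of a relaxed minimizer solve the binary problem. This consequence of the coarea formula is widely used in imaging \cite{CEN}. Burger, Dong and Hinterm\"uller \cite{BDH} extended it to objectives of the form
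\begin{equation}\label{BDHmodel}
F(v)+\int_\Omega G(v)\,u\dd x+\beta J(u)
\end{equation}
with a second unknown $v$, with a view to segmentation and optimal design. They gave an example in which a constraint with infinite-dimensional range destroys exactness, and they stated that the volume constraint preserves it \cite[Theorems 2.14 and 2.15]{BDH}.

The latter statement is not correct. For $g=0$ and connected $\Omega$, the relaxed minimizer is the constant $V/|\Omega|$, whose level sets have volume $0$ or $|\Omega|$. The proof in \cite{BDH} uses that the volume of a minimizer depends continuously on the Lagrange multiplier, and this fails in the example. Difficulties of this kind are known. DeFord, Lavenant, Schutzman and Solomon \cite{DLSS} showed that the total variation relaxation of the isoperimetric problem in a domain yields only the convex envelope of the isoperimetric profile. For graphs, the effect of size constraints is discussed in \cite{BM}, and the fractional vertices of the relaxed problem are described in \cite{MS}. Korda and Rios-Zertuche \cite{KR} gave examples in which integral constraints create a gap for occupation measure relaxations.

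These results concern particular functionals or particular relaxations. They leave open whether a better choice of $H$ exists. One may replace the perimeter by another regularizer, pass to a tighter convex relaxation, or add a double-well penalty. For $H\equiv0$, which does not regularize at all, Lyapunov's convexity theorem \cite{L} indeed gives $\Gamma\equiv0$. One may also hope that data such as $g=0$ are untypical.

In this paper we show that (A1) and (A2) rule out all of these possibilities. For all $y\in Y$ outside a countable set, $\Gamma(g,y)>0$ for an open and dense set of $g\in L^p(\Omega)$, $1\le p<\infty$ (Theorem~\ref{main}). No locality, smoothness or coarea property of $H$ is needed. For convex $H$ and the volume constraint, the conclusion also holds for continuous data (Theorem~\ref{cont}). On the unit cube we show that every countable set of volumes can be exceptional, and that the data space cannot be replaced, in this generality, by one that embeds compactly into $L^1$. There we also determine how small the worst-case gap can be made: among convex $H$ with $J\le H\le J+M$, $M\ge1$, the optimal order is $M^{1-d}$ (Theorems~\ref{lower} and \ref{upper}). To our knowledge, no earlier negative result applies to arbitrary coercive regularizers.

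The proof plays two nearby volumes against each other. Among the binary functions having either volume, we select one that trades a low energy against a high oscillation on a fine grid. A binary function with the other volume must then either create new oscillation or alter the selected function where it already oscillates. The first option is expensive by the selection, and the second is made expensive by a small perturbation of $g$. The relaxed problem avoids both costs by spreading the change of volume over a large region. The selection step follows the idea of perturbed variational principles \cite{E}. Mean oscillations on cubes were used to measure perimeter in \cite{ABBF}.

The remainder is organized as follows. Section 2 contains the basic estimate and the generic inexactness results. Section 3 treats their sharpness and the size of the gap. Applications are given in Section 4, and Section 5 concludes with two open questions.

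\section{Inexact relaxation under integral constraints}

We write $H_g:=H+\langle g,\cdot\rangle$ and $\inf H_g:=\inf_\U H_g$. Two elementary facts are used repeatedly. First, $\mb(\cdot,y)$ and $\mr(\cdot,y)$ are infima of $1$-Lipschitz functions on $L^1(\Omega)$. Hence, for $y\in Y$, either $\Gamma(\cdot,y)\equiv\infty$ or
\begin{equation}\label{lip}
|\Gamma(g,y)-\Gamma(g',y)|\le2\|g-g'\|_1 .
\end{equation}
In both cases $\{g:\Gamma(g,y)>0\}$ is open in $L^1(\Omega)$. Second, (A2) implies
\begin{equation}\label{mix}
H_g((1-\theta)u+\theta b)\le(1-\theta)H_g(u)+\theta H_g(b)+2L\theta
\end{equation}
for $u,b\in\U$ and $\theta\in[0,1]$, because
\[
\big[\Psi((1-\theta)u+\theta b)-\Psi(u)\big]+\theta\big[\Psi(u)-\Psi(b)\big]\le2L\theta .
\]

\subsection{An auxiliary estimate}

For $n\in\mathbb N$, partition $\Omega$ into its intersections with the cubes of the grid $n^{-1}\mathbb Z^d$, and discard the cells of measure zero. Let $q>0$ be the least volume of a cell, and let $\Pi$ be the operator that averages over each cell. The \emph{oscillation} of $a\in\B$ is
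\[
\omega(a):=\int_\Omega\Pi a\,(1-\Pi a)\dd x=\int_\Omega a\dd x-\|\Pi a\|_2^2=\tfrac12\|a-\Pi a\|_1 .
\]
Thus $0\le\omega(a)\le|\Omega|/4$. The operators $\Pi$ are contractions of $L^1(\Omega)$ and converge strongly to the identity as $n\to\infty$. Therefore $\omega\to0$ uniformly on every relatively compact subset of $\B$.

\begin{lemma}\label{osc}
Let $a,a'\in\B$, $D:=\{a\ne a'\}$ and $0<\tau\le|D|$. Then
\[
\omega(a')-\omega(a)\ge\tau-\int_D\Big(2|a-\Pi a|+\frac{\tau}{q}\Big)\dd x .
\]
\end{lemma}

\begin{proof}
Put $z:=a'-a=(1-2a)\chi_D$. Since $a$ is binary, we have $(1-2a)^2=1$ and $(1-2a)(a-\Pi a)=-|a-\Pi a|$. Consequently,
\[
\omega(a')-\omega(a)=\langle1-2\Pi a,z\rangle-\|\Pi z\|_2^2
=|D|-2\int_D|a-\Pi a|\dd x-\|\Pi z\|_2^2 .
\]
From $|\Pi z|\le\Pi\chi_D\le\min\{1,|D|/q\}$ and $\|\Pi\chi_D\|_1=|D|$ we obtain
\[
|D|-\|\Pi z\|_2^2\ge|D|\max\Big\{0,1-\frac{|D|}{q}\Big\}\ge\tau\Big(1-\frac{|D|}{q}\Big).
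\]
Combining the two formulas gives the assertion.
\end{proof}

The integral in Lemma~\ref{osc} is an affine function of $a'$. This allows us to absorb it into the data term.

\begin{proposition}\label{key}
Let $H$ be bounded from below and satisfy {\rm(A2)}. Let $g_0\in L^1(\Omega)$ and $y_0,y_1\in Y$, with $\mb(g_0,y_0)<\infty$ and $0<\tau:=|y_1-y_0|\le t$. Assume that, for some $K>0$ and for $i=0,1$, there is $b_i\in\U$ with
\begin{equation}\label{directions}
Tb_i=y_i+\frac{t}{\tau}(y_{1-i}-y_i),\qquad H_{g_0}(b_i)\le\inf H_{g_0}+K .
\end{equation}
Then, for every $\eta\ge4(K+2L)/t$ and every $n$, there is $a\in\B$ with
\begin{equation}\label{energy}
H_{g_0}(a)\le\mb(g_0,y_0)+\tfrac12\eta|\Omega|
\end{equation}
such that the function
\begin{equation}\label{defh}
h:=2\eta(\Pi a-a)+\eta\frac{\tau}{q}(1-2a)
\end{equation}
satisfies
\begin{equation}\label{gapbound}
\max_{j=0,1}\Gamma(g_0+h,y_j)\ge\tau\Big(\frac{\eta}{2}-\frac{\|h\|_1}{t}\Big).
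\end{equation}
Moreover,
\begin{equation}\label{norms}
\|h\|_1=\eta\Big(4\omega(a)+\frac{\tau|\Omega|}{q}\Big),\qquad
\|h\|_\infty\le\eta\Big(2+\frac{\tau}{q}\Big).
\end{equation}
\end{proposition}

\begin{proof}
The infimum of $H_{g_0}-\eta\omega$ over $\{a\in\B:Ta\in\{y_0,y_1\}\}$ is finite and at most $\mb(g_0,y_0)$. Choose $a$ in this set with value at most $\eta\tau/4$ above the infimum. Since $\omega\le|\Omega|/4$ and $\tau\le|\Omega|$, we obtain \eqref{energy}. The function \eqref{defh} can be written as
\[
h=\eta(1-2a)\Big(2|a-\Pi a|+\frac{\tau}{q}\Big),
\]
which gives \eqref{norms}. Let $Ta=y_i$ and $j:=1-i$.

We first bound the binary problem from below. Let $a'\in\B$ satisfy $Ta'=y_j$, and put $D:=\{a\neq a'\}$. Because $|f|\le1$, we have $|D|\ge\tau$. Further,
\[
\langle h,a'-a\rangle=\eta\int_D\Big(2|a-\Pi a|+\frac{\tau}{q}\Big)\dd x .
\]
The choice of $a$ and Lemma~\ref{osc} yield
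\[
H_{g_0}(a')-H_{g_0}(a)\ge\eta\big(\omega(a')-\omega(a)\big)-\frac{\eta\tau}{4}
\ge\frac{3\eta\tau}{4}-\langle h,a'-a\rangle .
\]
Hence
\begin{equation}\label{below}
\mb(g_0+h,y_j)\ge H_{g_0+h}(a)+\frac{3\eta\tau}{4}.
\end{equation}

For the relaxed problem, set $\theta:=\tau/t$ and $u:=(1-\theta)a+\theta b_i$. Then $u\in\U$ and $Tu=y_j$. By \eqref{mix} and \eqref{directions},
\[
H_{g_0}(u)\le H_{g_0}(a)+\theta(K+2L)\le H_{g_0}(a)+\frac{\eta\tau}{4}.
\]
Since also $\langle h,u-a\rangle\le\theta\|h\|_1$, it follows that
\[
\mr(g_0+h,y_j)\le H_{g_0+h}(a)+\frac{\eta\tau}{4}+\frac{\tau}{t}\|h\|_1 .
\]
Subtracting this from \eqref{below} proves \eqref{gapbound}.
\end{proof}

\subsection{The general problem}

For a set $O$ of data, define
\[
Z(O):=\{y\in Y:\ \Gamma(g,y)=0\text{ for all }g\in O\}.
\]
We can now prove the main result.

\begin{theorem}\label{main}
Let $H$ satisfy {\rm(A1)} and {\rm(A2)}, and let $1\le p<\infty$.
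\begin{itemize}
\item[{\rm(i)}] For every nonempty open set $O\subset L^p(\Omega)$, the set $Z(O)$ has no accumulation point in $Y$.
\item[{\rm(ii)}] There is a countable set $N\subset Y$ such that, for every $y\in Y\setminus N$, the set $\{g\in L^p(\Omega):\Gamma(g,y)>0\}$ is open and dense in $L^p(\Omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $O$ contain the open ball with center $g_0$ and radius $\rho$, and suppose that $y^*\in Y$ is an accumulation point of $Z(O)$.

Choose $t>0$ such that the closed ball $\overline B(y^*,2t)$ lies in a simplex with vertices in $T(\{H<\infty\})$. On the convex hull of preimages of these vertices, $H_{g_0}$ is bounded, because $\Phi$ is convex and $\Psi$ is bounded. Hence there is $K>0$ such that every point of $\overline B(y^*,2t)$ equals $Tb$ for some $b\in\U$ with $H_{g_0}(b)\le\inf H_{g_0}+K$. Put $\eta:=4(K+2L)/t$ and
\[
\mathcal K:=\Big\{a\in\B:\ H_{g_0}(a)\le\inf H_{g_0}+K+\tfrac12\eta|\Omega|\Big\}.
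\]
By (A1), the set $\mathcal K$ is relatively compact.

Let $\sigma\in(0,1]$. First choose $n$ so large that $\omega\le\sigma$ on $\mathcal K$; this fixes $q$. Then choose distinct $y_0,y_1\in Z(O)\cap\overline B(y^*,t/2)$ with $\tau=|y_1-y_0|\le\sigma q$. The points prescribed in \eqref{directions} lie in $\overline B(y^*,2t)$, and
\[
\mb(g_0,y_0)=\mr(g_0,y_0)\le\inf H_{g_0}+K .
\]
Thus Proposition~\ref{key} applies, and the function $a$ that it provides belongs to $\mathcal K$. By \eqref{norms},
\[
\|h\|_1\le\eta(4+|\Omega|)\sigma,\qquad\|h\|_\infty\le3\eta .
\]
The numbers $\eta$ and $t$ do not depend on $\sigma$. For small $\sigma$ we therefore have $\|h\|_p<\rho$ and $\|h\|_1\le\eta t/4$. Then $g_0+h\in O$, whereas \eqref{gapbound} gives $\Gamma(g_0+h,y_j)\ge\eta\tau/4$ for some $j$. This contradicts $y_j\in Z(O)$ and proves (i).

By (i), each set $Z(O)$ is countable. Let $N$ be the union of the sets $Z(O)$ over a countable base of nonempty open subsets of $L^p(\Omega)$. For $y\in Y\setminus N$, every member of the base contains some $g$ with $\Gamma(g,y)>0$. Openness was noted after \eqref{lip}.
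\end{proof}

Under a semicontinuity assumption, the roles of $g$ and $y$ can be exchanged.

\begin{corollary}\label{swap}
In the setting of Theorem~\ref{main}, let $H|_\B$ be lower semicontinuous in $L^1(\Omega)$. Then, for all $g$ in a dense $G_\delta$ subset of $L^p(\Omega)$, the set $\{y\in Y:\Gamma(g,y)>0\}$ is open and dense in $Y$.
\end{corollary}

\begin{proof}
By (A1) and lower semicontinuity, $\mb(g,\cdot)$ is lower semicontinuous. For $y\in Y$, choose $t$ and $K$ as in the preceding proof, with $(g,y)$ in place of $(g_0,y^*)$. Applying \eqref{mix} to an almost optimal $u$ gives
\[
\mr(g,y')\le\mr(g,y)+(K+2L)\frac{|y'-y|}{t}\qquad\text{for }|y'-y|\le t .
\]
Hence $\mr(g,\cdot)$ is upper semicontinuous, and $\{y\in Y:\Gamma(g,y)>0\}$ is open for every $g$. It remains to intersect the open dense sets of Theorem~\ref{main}(ii) over a countable dense subset of $Y\setminus N$.
\end{proof}

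\subsection{Continuous data}

The perturbation $h$ above is small in $L^p(\Omega)$, but its amplitude $\eta$ may be large. For convex $H$ the amplitude can be taken small as well.

\begin{theorem}\label{cont}
Let $H$ be convex and satisfy {\rm(A1)}, and consider the volume constraint. Let $X$ be one of the following spaces:
\begin{itemize}
\item[{\rm(a)}] $X=C(\overline\Omega)$;
\item[{\rm(b)}] $X=C(\overline\Omega)\cap W^{1,1}(\Omega)$ with the norm $\|g\|_\infty+\|\nabla g\|_1$, provided that $\Omega=(0,1)^d$ and $H\ge\beta J$ on $\B$ for some $\beta>0$.
\end{itemize}
Then, for all but countably many $V\in Y$, the set $\{g\in X:\Gamma(g,V)>0\}$ is open and dense in $X$.
\end{theorem}

\begin{proof}
Since $X$ is separable, it suffices to show that $Z(O)$ is countable for every open ball $O\subset X$. Let $O$ have center $\bar g$ and radius $\rho$. The convex function $\mr(\bar g,\cdot)$ is differentiable at all but countably many points of $Y$. We show that every point $V_0\in Z(O)$ of differentiability is isolated in $Z(O)$.

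Suppose that it is not. Let $\lambda$ be the derivative at $V_0$, and put $g_0:=\bar g-\lambda$. Adding a constant to the data does not change $\Gamma$. The convex function $\mr(g_0,\cdot)$ has derivative zero at $V_0$, so that
\[
\mr(g_0,V)=\inf H_{g_0}+o(|V-V_0|).
\]
Fix $\eta\in(0,1]$. Choose $t>0$ so small that $[V_0-2t,V_0+2t]\subset Y$ and $\mr(g_0,\cdot)<\inf H_{g_0}+\eta t/4$ on this interval. For $V_1\in Z(O)$ with $0<|V_1-V_0|\le t$, Proposition~\ref{key} applies with $L=0$ and $K=\eta t/4$. By \eqref{energy}, it provides a function $a\in\B$ with
\[
H(a)\le C_0:=\inf H_{g_0}+\tfrac12|\Omega|+\|g_0\|_1 .
\]
Note that $C_0$ does not depend on $\eta$. As in the proof of Theorem~\ref{main}, we choose first $n$ large and then $V_1$ close to $V_0$, so that $\tau\le q$ and $\|h\|_1\le\eta t/4$. Then $\|h\|_\infty\le3\eta$, and $\Gamma(\bar g+h,V_j)>0$ for some $j\in\{0,1\}$.

In case (a), mollification gives functions $h_\ell\in C(\overline\Omega)$ with $\|h_\ell\|_\infty\le3\eta$ and $h_\ell\to h$ in $L^1(\Omega)$. By \eqref{lip}, $\Gamma(\bar g+h_\ell,V_j)>0$ for large $\ell$. For $3\eta<\rho$ this contradicts $V_j\in Z(O)$.

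In case (b), we also have $J(a)\le C_0/\beta$. If two cells are adjacent in the $i$-th coordinate direction, then the averages of $a$ over them differ by at most $n^{d-1}$ times the mass of $|D_ia|$ on the open box that they form. Summation gives $J(\Pi a)\le2\sqrt d\,J(a)$. Hence \eqref{defh} yields
\[
J(h)\le4(\sqrt d+1)\,\eta\,C_0/\beta .
\]
If $h$ is extended by reflection before it is mollified, then $\limsup_\ell J(h_\ell)\le J(h)$. For small $\eta$ and large $\ell$ we thus have $\|h_\ell\|_X<\rho$, and we reach the same contradiction.
\end{proof}

\subsection{Lagrange multipliers}

Next we start from a functional $R:\B\to(-\infty,\infty]$ that is defined on binary functions only. Its convex envelope is
\[
R^{\mathrm c}(u):=\inf\Big\{\sum_i\theta_iR(a_i):\ u=\sum_i\theta_ia_i,\ a_i\in\B,\ \theta_i>0,\ \sum_i\theta_i=1\Big\},
\]
where the sums are finite. Binary functions are extreme points of $\U$, so $R^{\mathrm c}=R$ on $\B$.

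\begin{corollary}\label{lagrange}
Let $R$ be bounded from below, with relatively compact sublevel sets in $L^1(\Omega)$. Let $1\le p<\infty$, and let $Y$ be the interior of the convex hull of $T(\{R<\infty\})$. For all but countably many $y\in Y$ there is an open and dense set of $g\in L^p(\Omega)$ for which the following holds, with $\mb:=\inf\{R(a)+\langle g,a\rangle:a\in\B,\ Ta=y\}$.
\begin{itemize}
\item[{\rm(i)}] Every convex functional $\widetilde H$ on $\U$ with $\widetilde H\le R$ on $\B$ satisfies
\[
\inf\{\widetilde H(u)+\langle g,u\rangle:\ u\in\U,\ Tu=y\}<\mb .
\]
\item[{\rm(ii)}] The Lagrangian dual has a positive gap:
\[
\sup_{\lambda\in\R^k}\ \inf_{a\in\B}\big\{R(a)+\langle g,a\rangle+\lambda\cdot(Ta-y)\big\}<\mb .
\]
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to $H=R^{\mathrm c}$. By convexity, $\widetilde H\le R^{\mathrm c}$, which gives (i). The inner infimum in (ii) does not change if $R$ and $\B$ are replaced by $R^{\mathrm c}$ and $\U$. It is therefore at most $\mr(g,y)$.
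\end{proof}

Part (i) covers convex relaxations with additional variables, as long as the constraint is imposed on $u$ alone, since partial minimization preserves convexity.

\begin{remark}
Applications often prescribe $\int_\Omega u\dd x\le V$. Let $H$ be convex, satisfy (A1), and be lower semicontinuous on $\B$. Suppose that $\Gamma(g,V)>0$, and that the bound is active in the sense that $\mr(g,V')<\mr(g,V)$ for some $V'>V$. Then the problem with the inequality constraint has a positive gap, too. Indeed, convexity gives $\mr(g,V'')>\mr(g,V)$ for all $V''<V$. Every admissible binary function thus has a value strictly above $\mr(g,V)$, and the binary infimum is attained if it is finite.
\end{remark}

\section{Sharpness and the size of the gap}

Throughout this section, $\Omega=(0,1)^d$ and the constraint is the volume constraint.

\subsection{Exceptional volumes and compact classes of data}

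The example $H\equiv0$ shows that compactness cannot be dropped from (A1). The countable exceptional set cannot be dropped either.

\begin{example}
Let $S=\{V_1,V_2,\dots\}\subset(0,1)$ be a countable set, enumerated without repetition, and let $a_i:=\chi_{\{x_1<V_i\}}$. Put $R(a_i):=i$, $R(0):=R(1):=0$, and $R:=\infty$ elsewhere. The sublevel sets of $R$ are finite, so $H=R^{\mathrm c}$ satisfies (A1), and $Y=(0,1)$.

Fix $i$ and let $g:=\eta(1-2a_i)$. If $\eta$ is large, then every $a\in\B\setminus\{a_i\}$ satisfies
\[
H_g(a)-H_g(a_i)=R(a)-i+\eta\|a-a_i\|_1\ge1 .
\]
Thus $a_i$ minimizes $H_{g'}$ on $\B$, and hence on $\U$, whenever $\|g'-g\|_1<1$. So $\Gamma(\cdot,V_i)$ vanishes on a nonempty open subset of $L^p(\Omega)$ and of $C(\overline\Omega)$. For $V\notin S$ the gap is infinite. The exceptional set in Theorems~\ref{main} and \ref{cont}(a) is therefore exactly $S$.
\end{example}

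The next result shows that, without a further hypothesis such as the one in Theorem~\ref{cont}(b), the data space cannot be replaced by a space that embeds compactly into $L^1(\Omega)$. To see this, apply it to the $L^1$-closure of the unit ball of that space.

\begin{proposition}\label{compactdata}
For every nonempty compact set $\mathcal G\subset L^1(\Omega)$ there is a convex $H$ satisfying {\rm(A1)}, with $Y=(0,1)$, such that $\Gamma(g,V)=0$ for all $g\in\mathcal G$ and $V\in(0,1)$.
\end{proposition}

\begin{proof}
For $w\in L^1(\Omega)$ let
\[
\alpha(w):=\sup\big\{|\{w+g=\lambda\}|:\ g\in\mathcal G,\ \lambda\in\R\big\}.
\]
We first find $w$ with $\alpha(w)=0$. By Chebyshev's inequality, only a bounded range of $\lambda$ can contribute level sets of measure at least a given $\delta>0$, uniformly for $w$ in a bounded set. If $\varphi_i\to\varphi$ in $L^1(\Omega)$, then $\limsup_i|\{\varphi_i=0\}|\le|\{\varphi=0\}|$. Since $\mathcal G$ is compact, $\alpha$ is upper semicontinuous.

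Let $s_i(x)$ be the fractional part of $ix_1$, and let $\varepsilon>0$. We claim that $\alpha(w+\varepsilon s_i)\to0$. Otherwise, along a subsequence, $|\{w+\varepsilon s_i+g_i=\lambda_i\}|\ge\delta>0$ with $g_i\to g$ and $\lambda_i\to\lambda$. With $\varphi:=w+g-\lambda$, this implies
\[
\limsup_i|\{|\varphi+\varepsilon s_i|\le\zeta\}|\ge\delta\qquad\text{for all }\zeta>0 .
\]
Outside a set of measure $\zeta$, the function $\varphi$ is within $\zeta$ of a function that is constant on the cubes of some grid. On each cube, $s_i$ is asymptotically uniformly distributed in $[0,1]$. The left-hand side is therefore at most $\zeta+4\zeta/\varepsilon$, a contradiction for small $\zeta$. Hence the sets $\{\alpha<1/j\}$ are open and dense, and Baire's theorem provides $w$ with $\alpha(w)=0$.

For this $w$, the map $(g,\lambda)\mapsto\chi_{\{w+g<\lambda\}}$ is continuous from $\mathcal G\times[-\infty,\infty]$ to $L^1(\Omega)$. Its image $\mathcal K$ is compact and contains $0$ and $1$. Define $H:=\langle w,\cdot\rangle$ on the convex hull of $\mathcal K$, and $H:=\infty$ elsewhere. The binary elements of this convex hull belong to $\mathcal K$, so (A1) holds. Given $g\in\mathcal G$ and $V\in(0,1)$, choose $\lambda$ with $|\{w+g<\lambda\}|=V$. Then $\chi_{\{w+g<\lambda\}}\in\mathcal K$ minimizes $\langle w+g,u\rangle$ among all $u\in\U$ of volume $V$.
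\end{proof}

\subsection{The size of the gap}

If the regularizer controls the perimeter, then Proposition~\ref{key} gives an explicit bound. Set $c_d:=\frac1{32}(321\sqrt d)^{-d}$.

\begin{theorem}\label{lower}
Let $M\ge1$, and let $H\ge0$ be convex with $H\ge J$ on $\B$ and $H(0),H(1)\le M$. Let $V_0,V_1\in[\frac14,\frac34]$ satisfy $0<|V_1-V_0|\le c_dM^{-d}$. Then there is $g$ with $\|g\|_\infty\le48M$ and
\[
\max_{j=0,1}\Gamma(g,V_j)\ge4M|V_1-V_0| .
\]
In particular, $\sup_{g,V}\Gamma(g,V)\ge4c_dM^{1-d}$.
\end{theorem}

\begin{proof}
Let $\tau:=|V_1-V_0|$. If $\Gamma(0,V_0)\ge M$, we take $g=0$. Otherwise $\mb(0,V_0)\le2M$, because $H\le M$ on constant functions. We apply Proposition~\ref{key} with $g_0=0$, constant functions $b_0,b_1$, and
\[
L=0,\qquad t=\tfrac14,\qquad K=M,\qquad\eta=16M,\qquad n=\lceil320\sqrt d\,M\rceil\le321\sqrt d\,M .
\]
By \eqref{energy}, $J(a)\le10M$. The one-dimensional Poincar\'e inequality, applied in each coordinate direction, gives $\|a-\Pi a\|_1\le\sqrt d\,J(a)/(2n)$. Hence
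\[
4\omega(a)\le\frac{10\sqrt d\,M}{n}\le\frac1{32},\qquad\frac{\tau}{q}=\tau n^d\le\frac1{32}.
\]
By \eqref{norms}, $\|h\|_1\le\eta t/4$ and $\|h\|_\infty\le48M$. For $g=h$, the estimate \eqref{gapbound} gives a gap of at least $\eta\tau/4=4M\tau$.
\end{proof}

The order $M^{1-d}$ is attained by a functional that charges a fixed amount for the faces of a grid, whether or not $u$ jumps there. The proof reduces the rounding to a single cell, as in the duality gap estimates for separable problems in \cite{AE}. Inside that cell it uses cyclic intervals, a device familiar from fair division \cite{SW}.

\begin{theorem}\label{upper}
For every $M\ge1$ there is a convex $H$ with $J\le H\le J+M$ on $\U$ and
\[
\Gamma(g,V)\le2d^{d-1}M^{1-d}\qquad\text{for all }g\in L^1(\Omega),\ V\in(0,1).
\]
\end{theorem}

\begin{proof}
Let $n:=\lfloor M/d\rfloor+1$ and
\[
H(u):=\sum_Q|Du|(Q)+d(n-1),
\]
where $Q$ runs through the $n^d$ open cubes of side $1/n$. The interior faces of the grid have total area $d(n-1)\le M$, and the jumps of $u\in\U$ are at most $1$. Hence $J\le H\le J+M$.

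The relaxed problem has a minimizer $\bar u$ by the direct method. Since $\mr(g,\cdot)$ is convex, it has a subgradient $-\lambda$ at $V$, and $\bar u$ minimizes $H_{g+\lambda}$ on $\U$. The coarea formula gives
\[
H_{g+\lambda}(\bar u)=\int_0^1H_{g+\lambda}(\chi_{\{\bar u>s\}})\dd s ,
\]
so almost every level set is a minimizer as well. The volumes of the level sets have mean $V$. If one of the minimizing level sets has volume $V$, the gap is zero. Otherwise there are two nested minimizing level sets, with volumes below and above $V$.

The minimization of $H_{g+\lambda}$ decouples over the cubes. We pass from the smaller level set to the larger one, one cube at a time. This produces binary minimizers $a_0\le a_1$ that differ in a single cube $Q$ and satisfy $\int_\Omega a_0\dd x\le V<\int_\Omega a_1\dd x$. Define
\[
\theta:=\frac{V-\int_\Omega a_0\dd x}{\int_\Omega(a_1-a_0)\dd x},\qquad
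\phi(\xi):=\frac{\int_{\{x_1<\xi\}}(a_1-a_0)\dd x}{\int_\Omega(a_1-a_0)\dd x}.
\]
For $s\in[0,1)$ let
\[
S_s:=\{x\in Q:\ (\phi(x_1)-s)\bmod1\in[0,\theta)\},\qquad u_s:=a_0+\chi_{S_s}(a_1-a_0).
\]
The function $\phi$ is continuous and nondecreasing. It is uniformly distributed under the normalized measure $(a_1-a_0)\dd x$, so the binary function $u_s$ has volume $V$. For almost every $s$, the boundary of $S_s$ in $Q$ consists of at most two hyperplane sections, and therefore
\[
|Du_s|(Q)\le|Da_0|(Q\setminus S_s)+|Da_1|(S_s)+2n^{1-d}.
\]
Every point of $Q$ lies in $S_s$ for a set of $s$ of measure $\theta$. By Fubini's theorem,
\[
\int_0^1H_{g+\lambda}(u_s)\dd s\le(1-\theta)H_{g+\lambda}(a_0)+\theta H_{g+\lambda}(a_1)+2n^{1-d}
=H_{g+\lambda}(\bar u)+2n^{1-d}.
\]
Since $u_s$ and $\bar u$ have the same volume, $\Gamma(g,V)\le2n^{1-d}$. The assertion follows from $n\ge M/d$.
\end{proof}

Thus, for $d\ge2$, the worst-case gap can be reduced to a small value $\delta$ only by raising the total variation by an amount of order $\delta^{-1/(d-1)}$, and this amount suffices. For $d=1$, no such bounded modification brings the gap below $4c_1$.

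\begin{example}
By Theorem~\ref{lower}, two volumes in $[\frac14,\frac34]$ at which the relaxation is exact for all data are more than $c_dM^{-d}$ apart. This order is also optimal. With $n=\lfloor M/d\rfloor+1$, let $H(u):=M$ if $u$ is constant on each cube of side $1/n$, and $H(u):=\infty$ otherwise. The hypotheses of Theorem~\ref{lower} hold. If $V$ is a multiple of $n^{-d}$, then the relaxed problem is solved by selecting the $n^dV$ cubes with the smallest integrals of $g$. The relaxation is therefore exact at these volumes for every $g$.
\end{example}

\section{Applications}

We check the assumptions for several problem classes. In each case the conclusion concerns the problem with an additional generic linear term $\langle g,u\rangle$. It makes no assertion about a particular choice of $g$, such as $g=0$.

\subsection{Total variation coupled to a second unknown}

Eliminating $v$ from \eqref{BDHmodel} gives $H=\beta J+\Psi$ with
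\[
\Psi(u):=\inf_v\Big\{F(v)+\int_\Omega G(v)\,u\dd x\Big\}.
\]
Suppose that $F-\varepsilon\|G(\cdot)\|_r^2$ is bounded from below for some $\varepsilon>0$ and $r\ge1$. Then the infimum can be restricted to a set of $v$, independent of $u$, on which $\|G(v)\|_1$ is bounded. Hence $\Psi$ is Lipschitz in the supremum norm, and (A1) follows from the compactness theorem in $BV$. By Theorem~\ref{main}, at all but countably many $V\in(0,|\Omega|)$ the volume-constrained relaxation is inexact after an arbitrarily small perturbation $G(v)+g$. The conclusion persists if $\beta J$ is replaced by any convex functional that satisfies (A1) and is finite on constants.

The composite membrane problem in \cite{BDH} is covered as well. There, $\Psi(u)$ is a multiple of the first Dirichlet eigenvalue of $-\Delta+\alpha u$, and this eigenvalue is $|\alpha|$-Lipschitz in the supremum norm.

\subsection{Penalized topology optimization}

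A common way to suppress intermediate densities in compliance minimization is to use the elasticity tensor $(\varepsilon+(1-\varepsilon)u^s)\mathbf C$ with $\varepsilon\in(0,1)$ and $s\ge1$; see \cite{BS}. One may also add the penalty $c\int_\Omega u(1-u)\dd x$. Assume that the elastic energy is coercive on the space of admissible displacements. The compliance is the maximum, over displacements, of twice the work of the loads minus the quadratic energy form. The maximizers are bounded in $H^1$, uniformly in $u$. Hence the compliance is Lipschitz in the supremum norm, and so is the penalty.

Together with a perimeter term, Theorem~\ref{main} applies for every finite $s$ and $c$. Apart from countably many volumes, no choice of these parameters makes the relaxation exact on an open set of data in $L^p(\Omega)$.

\subsection{Geometric and switching constraints}

Corollary~\ref{lagrange} applies to anisotropic and fractional perimeters. It also applies to the indicator function of any family of sets with uniformly bounded perimeter. Examples are the convex subsets of $\Omega$ and, for $d=1$, binary controls with a bounded number of switchings. For the latter, Buchheim, Gr\"utering and Meyer \cite{BGM} describe the closed convex hull of the feasible controls. Corollary~\ref{lagrange} shows that imposing an integral constraint on this hull leaves a gap for generic linear objectives, at all but countably many interior levels. To avoid the gap, the constraint has to enter before the convex hull is formed.

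\section{Conclusion}

Compactness of the binary sublevel sets, which is the usual reason for adding a regularizer, is incompatible with exact relaxation under integral constraints. For every objective satisfying (A1) and (A2), exactness on an open set of $L^p$ data is confined to countably many interior constraint levels. For convex modifications of the total variation on the cube, the best achievable worst-case gap has been determined up to constants depending on the dimension.

Two questions remain open. Corollary~\ref{swap} shows that, for generic data, the exact levels form a nowhere dense set; we do not know whether this set must also have measure zero. Nor do we know whether Theorem~\ref{cont}(b) extends to H\"older continuous data. By Proposition~\ref{compactdata}, such an extension would have to use the perimeter bound and not only compactness.

\end{document}
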